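\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gap}{gap}

\title{Extra smoothness does not improve the dimension-free complexity of nonconvex composite problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
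We consider the minimization of $F+h$, where the nonconvex function $F$ is accessed through its derivatives up to order $p\geq1$ and the convex function $h$ is known. If the $p$-th derivative is $L$-Lipschitz and the initial gap is at most $\Delta$, Taylor approximation methods find an $\varepsilon$-stationary point with $\mathcal{O}(N)$ queries, where $N=L^{1/p}\Delta\,\varepsilon^{-(p+1)/p}$. For $h=0$ and $p=1$, additional smoothness is known to lower the exponent from $2$ to $7/4$ or $5/3$. We prove that composite problems admit no such dimension-free improvement, for any $p$. For large $N$, every randomized method needs $\Omega(N)$ queries even when $F$ is a polynomial of degree at most $p+1$ and $h$ is the indicator function of a suitable box in dimension $\mathcal{O}(N^2\log N)$. For small $\varepsilon$, the same exponent is necessary under nonnegativity constraints and under $\ell_1$ regularization, when any fixed number of derivatives of $F$ are Lipschitz. In particular, in high dimension the $\mathcal{O}(\varepsilon^{-2})$ matrix--vector products used by the projected gradient method are optimal for nonconvex quadratic programming over the orthant.
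\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction and motivation}\label{sec:1}
This paper concerns the number of derivative evaluations needed for the composite problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^n} f(x):=F(x)+h(x),
\end{equation}
where $F$ is smooth and possibly nonconvex, and $h$ is proper, lower semicontinuous and convex. Typical choices of $h$ are the indicator function of a box or of the nonnegative orthant, and the $\ell_1$ norm. The goal is an $\varepsilon$-stationary point, that is, a point with $\dist(0,\nabla F(x)+\partial h(x))\leq\varepsilon$.

\medskip
If $\nabla F$ is Lipschitz, the proximal gradient method reaches this goal with $\mathcal{O}(\varepsilon^{-2})$ gradients \cite{Nes13}. Methods that minimize a regularized Taylor model of order $p$ need $\mathcal{O}(\varepsilon^{-(p+1)/p})$ evaluations if the $p$-th derivative is Lipschitz. This was shown for $h=0$ in \cite{NP06,BGMST17} and for simple constraints in \cite{CGT20}. Nabou \cite{Nab25} obtains the same rate for \eqref{eq:problem} with a nonmonotone higher-order Taylor approximation method (NHOTA), assuming local Lipschitz continuity and a bounded level set. Carmon, Duchi, Hinder and Sidford \cite{CDHS20} proved a matching lower bound for $h=0$. In all these results the term $h$ has no effect on the exponent.

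\medskip
The hard functions of \cite{CDHS20} have derivatives of order $p+2$ that blow up as $\varepsilon\to0$. In applications, $F$ is often much smoother than the method requires. The phase retrieval problem treated in \cite{Nab25}, for instance, is a quartic polynomial plus an $\ell_1$ term. When $h=0$, extra smoothness can be exploited without computing extra derivatives. Up to logarithms, $\mathcal{O}(\varepsilon^{-7/4})$ gradients or Hessian--vector products suffice if the Hessian is Lipschitz \cite{AABHM17,CDHS17,LL23}, and $\mathcal{O}(\varepsilon^{-5/3})$ gradients suffice if the third derivative is Lipschitz \cite{CDHS17}. Following the lower bounds of \cite{CDHS21}, these exponents were recently shown to be sharp \cite{Zho26,ZSS26,Zha26}.

\medskip
To our knowledge, it was not known whether this acceleration extends to \eqref{eq:problem}. For bound constraints, the Newton-CG methods of \cite{OW21,XW24} attain the exponent $7/4$, but for optimality measures that scale down the gradient components near the bounds. Computing exact KKT points of box-constrained quadratic programs is CLS-complete \cite{FGHS24}, which does not determine an exponent of $\varepsilon$. We show that the acceleration does not extend, and that no order $p$ benefits from extra smoothness.

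\medskip
The reason can already be seen in the quadratic problem
\begin{equation}\label{eq:toy}
\min_{y\in[0,1]^K}\ -y_1-y_1y_2-\dots-y_{K-1}y_K .
\end{equation}
Its only stationary point is $(1,\dots,1)$, and projected gradient steps from the origin activate one coordinate at a time. The bounds supply a nonlinearity that would otherwise have to come from large higher derivatives. However, \eqref{eq:toy} is easy for a general method, and the usual way of hiding such a chain is not available. A random rotation would change $h$, which the method knows. Moreover, a polynomial has no flat region, so one exact answer at a random point can reveal the whole chain. We therefore encode each $y_i$ by a sparse random vector and cover the couplings with Gaussian noise. The noise is stronger than the couplings in operator norm, which hides the chain. It is much weaker than the couplings on sparse vectors, so every stationary point still contains the chain.

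\medskip
Several ingredients come from other areas. The chain argument follows \cite{CDHS20}. Planting a vector in a Gaussian matrix, and conditioning on adaptive queries, is taken from the PCA lower bounds of Simchowitz, El Alaoui and Recht \cite{SER18}. The gap between the spectral and the sparse norm of the noise is familiar from sparse PCA \cite{BR13}. We also use the form of the posterior in a Gaussian channel, as in \cite{EM22}, and a union bound over short transcripts, as in \cite{DFHPRR15}.

\medskip
\noindent\textbf{Contributions.}
Let $N=L^{1/p}\Delta\,\varepsilon^{-(p+1)/p}$ be large, where $L$ is the Lipschitz constant of $D^pF$ and $\Delta$ bounds the initial gap. Our lower bounds hold in dimension $\mathcal{O}(N^2\log N)$. They apply to all randomized methods that query derivatives up to order $p$, know $h$ completely, and have unlimited computing power.
\begin{enumerate}
\item For every $p\geq1$, we show that $\Omega(N)$ queries are needed to find an $\varepsilon$-stationary point of a polynomial of degree at most $p+1$ on a box, whose width depends on $L,\Delta,\varepsilon$ (Theorem~\ref{th:box}). This matches the rate of NHOTA. The degree cannot be lowered, since one query determines a polynomial of degree $p$.
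\item For small $\varepsilon/L$, we prove the same bound for the nonnegative orthant and for $h=w\norm{\cdot}_1$ with $w\geq L$. Here $F$ is infinitely differentiable, and any fixed number of its derivatives are $L$-Lipschitz (Theorem~\ref{th:fixed}). For $p=1$, such a term $h$ thus raises the optimal exponent from $5/3$ to $2$.
\item For $p=1$ and the orthant, $F$ can be taken quadratic. Hence the dimension-free matrix--vector complexity of finding $\varepsilon$-stationary points of such quadratic programs is of exact order $L\Delta\varepsilon^{-2}$.
\end{enumerate}
\textbf{Contents.} Section~\ref{sec:2} collects notation and standard tools. Section~\ref{sec:3} defines the methods and recalls the upper bound. Section~\ref{sec:4} proves the lower bound on a box, and Section~\ref{sec:5} transfers it to the orthant and to the $\ell_1$ norm. Section~\ref{sec:6} concludes.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
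\section{Notations and preliminaries}\label{sec:2}
We write $\norm{\cdot}$ for the Euclidean norm, $z(j)$ for the $j$-th coordinate of $z$, and $z_-=\max\{-z,0\}$ coordinatewise. The vector of ones is $\one$, the indicator vector of a set $J$ is $\one_J$, and $\Pi_V$ is the orthogonal projection onto a subspace $V$. We identify a tensor $A$ with the multilinear form $A[z_0,\dots,z_p]$ and denote its Frobenius norm by $\norm{A}_2$. A standard Gaussian tensor has independent $\mathcal N(0,1)$ entries. Derivatives are measured in the operator norm $\norm{D^jF(x)}=\max_{\norm{v}\leq1}|D^jF(x)[v]^j|$. We put
\[
S_f(x):=\dist\bigl(0,\nabla F(x)+\partial h(x)\bigr),
\]
with $S_f(x)=+\infty$ if $\partial h(x)$ is empty. Let $T_p^F(\cdot\,;x)$ be the Taylor polynomial of order $p$ at $x$. If $D^pF$ is $L$-Lipschitz, then
\begin{equation}\label{eq:taylor}
|F(y)-T_p^F(y;x)|\leq\frac{L\norm{y-x}^{p+1}}{(p+1)!},\qquad
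\norm{\nabla F(y)-\nabla T_p^F(y;x)}\leq\frac{L\norm{y-x}^{p}}{p!}.
\end{equation}
We use the following standard facts, see \cite{BLM13,Ver18}.
\begin{enumerate}
\item[(F1)] (Hoeffding) Let $\zeta$ have independent centered entries, each confined to an interval of length $a$. Then $\Prob(\ip{v}{\zeta}\geq t)\leq e^{-2t^2/a^2}$ for every unit vector $v$ and $t>0$.
\item[(F2)] (Sudakov--Fernique) If two centered Gaussian processes satisfy $\E(U_a-U_b)^2\leq\E(U'_a-U'_b)^2$ for all $a,b$, then $\E\sup_aU_a\leq\E\sup_aU'_a$.
\item[(F3)] A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t>0$ with probability at most $e^{-t^2/2}$.
\item[(F4)] A subspace $V$ of dimension $d\geq1$ contains a set of at most $5^d$ unit vectors $v$ such that $\norm{\Pi_V\zeta}\leq2\max_v\ip{v}{\zeta}$ for all $\zeta$.
\item[(F5)] (Chain rule and Pinsker) Consider two finite sequences of observations. In both, each observation is Gaussian with identity covariance given the earlier ones. If, along every history, the squared distances between the two conditional means sum to at most $\eta^2$, then the two laws differ by at most $\eta$ in total variation.
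\end{enumerate}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Higher-order methods for composite problems}\label{sec:3}
We work with problems of the following kind.
\begin{assumption}\label{ass:1}
Problem \eqref{eq:problem} comes with a point $x^0$ and constants $L,\Delta>0$ such that:
\begin{enumerate}
\item $h$ is proper, lower semicontinuous and convex;
\item $F$ is $p$ times differentiable and $D^pF$ is $L$-Lipschitz on $\R^n$;
\item $f(x^0)-\inf f\leq\Delta$.
\end{enumerate}
\end{assumption}
\noindent Throughout the paper, $N:=L^{1/p}\Delta\,\varepsilon^{-(p+1)/p}$.

\begin{definition}\label{def:method}
A \emph{$p$-th order method with $k$ queries} knows $n,h,x^0,L,\Delta,\varepsilon$ and has a random seed. For $t=1,\dots,k$, it chooses any $x^t\in\R^n$ and receives $F(x^t),DF(x^t),\dots,D^pF(x^t)$. It then returns a point $x^{k+1}$. Each $x^t$ is a measurable function of the seed and of the earlier answers.
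\end{definition}

Such a method may query infeasible points and may solve any subproblem involving $h$ exactly. An example is NHOTA \cite{Nab25}. With the model $s_M(y;x)=T_p^F(y;x)+\frac{M}{(p+1)!}\norm{y-x}^{p+1}$, it computes $x^{t+1}$ such that
\begin{equation}\label{eq:step}
\begin{split}
&s_M(x^{t+1};x^t)+h(x^{t+1})\leq f(x^t),\\
&\dist\bigl(0,\nabla s_M(x^{t+1};x^t)+\partial h(x^{t+1})\bigr)\leq\theta\norm{x^{t+1}-x^t}^p .
\end{split}
\end{equation}
It accepts the step if $f(x^{t+1})\leq\mathcal R_t-\frac{\tilde M}{(p+1)!}\norm{x^{t+1}-x^t}^{p+1}$, where $\mathcal R_t\geq f(x^t)$ is an average of past values as in \cite{ZH04}. The following upper bound is known \cite{BGMST17,Nab25}. We include its proof to display the constants.

\begin{proposition}\label{prop:upper}
Let Assumption~\ref{ass:1} hold, and take $M=2L$, $\tilde M=L$ and $\theta=L/p!$. Then every step \eqref{eq:step} is accepted, and the shortest of the first $k$ steps ends at a point $x$ with
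\[
S_f(x)\leq\frac{4L}{p!}\left(\frac{(p+1)!\,\Delta}{Lk}\right)^{\frac{p}{p+1}} .
\]
Hence $\mathcal O(1+N)$ queries suffice in every dimension.
\end{proposition}
\begin{proof}
The function $s_M(\cdot\,;x^t)+h$ is coercive, and any minimizer satisfies \eqref{eq:step}. Let $d_t=\norm{x^{t+1}-x^t}$. From \eqref{eq:taylor} and \eqref{eq:step} we get $f(x^{t+1})\leq f(x^t)-Ld_t^{p+1}/(p+1)!$ and $S_f(x^{t+1})\leq4Ld_t^p/p!$. Summing the first inequality gives $\min_{t<k}d_t^{p+1}\leq(p+1)!\,\Delta/(Lk)$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Lower complexity analysis on a box}\label{sec:4}
In this section we construct a random polynomial, describe its stationary points, and show that few queries do not locate them. Define
\[
\beta=2^{-2p-6},\qquad B=\frac{(p+3)2^{p+2}}{\beta},\qquad \lambda=\frac{2^{-p/2-3}}{p+1},\qquad c_p=(p+1)^{3/2}+1 .
\]
Then fix $\delta\in(0,1/7]$ so small that
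\begin{equation}\label{eq:delta}
2(p+1)(1+B)^{p+1}\max\{\nu,\delta\}\leq\beta,\qquad\text{where }\ \nu:=\frac{c_p}{\lambda}\Bigl(1+\sqrt{2\ln(1/\delta)}\Bigr)\sqrt\delta .
\end{equation}
These constants depend only on $p$. It is important that $\lambda$ is chosen before $\delta$. For a large integer $K$, let
\[
m=\lceil200\,\delta^{-2}K\ln K\rceil,\qquad \kappa=(\delta m)^{-1/2},\qquad X=[0,\kappa]^m,\qquad \mu(z)=\kappa\ip{\one}{z}.
\]
The box $X$ has diameter $\delta^{-1/2}$, and $\norm{z}^2\leq\mu(z)\leq1/\delta$ for $z\in X$. The variable $x=(x_1,\dots,x_K)$ consists of $K$ blocks in $\R^m$. Let $W_i=\{i-p,\dots,i\}\cap\{1,\dots,K\}$. Each block belongs to at most $p+1$ of these windows.

Let $J_1,\dots,J_K\subseteq\{1,\dots,m\}$ be random sets that contain each index with probability $\delta$. Let $G_{p+1},\dots,G_K$ be standard Gaussian tensors in $(\R^m)^{\otimes(p+1)}$. All these choices are independent. Put
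\[
u_i=\kappa(\one_{J_i}-\delta\one),\qquad A_i=u_{i-p}\otimes\dots\otimes u_i+\frac{G_i}{\lambda\sqrt m}.
\]
The hard polynomial is
\begin{equation}\label{eq:P}
P(x)=-\sum_{i=1}^{p}\ip{u_i}{x_i}-\sum_{i=p+1}^{K}A_i[x_{i-p},\dots,x_i]+\frac{\beta}{p+1}\sum_{i=1}^K\mu(x_i)^{p+1}.
\end{equation}
The numbers $\ip{u_i}{x_i}$ play the role of the $y_i$ in \eqref{eq:toy}. The last sum keeps $\mu(x_i)$ bounded at stationary points, and there the noise is small.

\begin{lemma}\label{lem:event}
With probability at least $1-6Ke^{-\delta^2m/32}$, the following event $\mathcal E$ holds. For all $i$:
\begin{enumerate}
\item $\sigma_i:=|J_i|/(\delta m)\in[7/8,9/8]$, and hence $\norm{u_i}^2\leq2$;
\item $|G_i[z_0,\dots,z_p]|\leq c_p\sqrt m$ for all $z_0,\dots,z_p$ in the unit ball;
\item $|G_i[z_0,\dots,z_p]|\leq\lambda\sqrt m\,\nu\prod_{l=0}^p(1+\mu(z_l))$ for all $z_0,\dots,z_p\in X$.
\end{enumerate}
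\end{lemma}
\begin{proof}
By (F1), the bound on $\sigma_i$ fails with probability at most $2e^{-\delta^2m/32}$. Also $\norm{u_i}^2=(1-2\delta)\sigma_i+\delta$.

Let $Z$ be a compact subset of the unit ball, and let $w(Z)=\E\max_{z\in Z}\ip{g}{z}$ for a standard Gaussian vector $g$. For points of $Z$, telescoping gives $\norm{\otimes_lz_l-\otimes_lz'_l}_2^2\leq(p+1)\sum_l\norm{z_l-z'_l}^2$. We compare $G_i[z_0,\dots,z_p]$ with $\sqrt{p+1}\sum_l\ip{g_l}{z_l}$, where the $g_l$ are independent copies of $g$. Applying (F2) and (F3) to $\pm G_i$, we obtain
\[
\Prob\Bigl(\max_{Z^{p+1}}|G_i[z_0,\dots,z_p]|>(p+1)^{3/2}w(Z)+t\Bigr)\leq2e^{-t^2/2}.
\]
For the unit ball, $w(Z)\leq\sqrt m$, and $t=\sqrt m$ gives item 2.

Now take $Z=\{z\in X:\mu(z)\leq1\}$ and $\tau=\sqrt{2\ln(1/\delta)}$. For $z\in Z$, we have $\ip gz\leq\tau/\kappa+\kappa\sum_j\max\{g(j)-\tau,0\}$. Each term of the sum has mean at most $e^{-\tau^2/2}=\delta$. Hence $w(Z)\leq(1+\tau)\sqrt{\delta m}$. With $t=\sqrt{\delta m}$, we get $|G_i|\leq\lambda\sqrt m\,\nu$ on $Z^{p+1}$. This implies item 3, because $z/(1+\mu(z))\in Z$ for $z\in X$. A union bound over $i$ ends the proof.
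\end{proof}

\begin{lemma}\label{lem:bounds}
There is $C_0\geq1$, depending only on $p$, such that the following holds on $\mathcal E$. We have $P=\sum_{i=1}^KP_i$, where $P_i$ depends only on the blocks in $W_i$ and is the sum of a linear form and a homogeneous form of degree $p+1$, both of norm at most $C_0$. Moreover, $\norm{D^{p+1}P}\leq C_0$, and
\[
P(x)\geq-C_0K,\qquad\norm{\nabla_lP(x)}\leq C_0\qquad\text{for all }x\in X^K\text{ and all blocks }l.
\]
\end{lemma}
\begin{proof}
Let $P_i$ collect the terms with index $i$ in \eqref{eq:P}. We have $\norm{u_i}\leq\sqrt2$, the linear form $\mu$ has norm $\delta^{-1/2}$, and $|A_i|\leq2^{(p+1)/2}+c_p/\lambda$ on unit vectors. This gives the first claim. If $v_{W_i}$ denotes the restriction of $v$ to $W_i$, then
\begin{equation}\label{eq:local}
\sum_{i=1}^K\norm{v_{W_i}}^j\leq(p+1)\norm{v}^j\qquad\text{for }j\geq2 .
\end{equation}
This bounds $D^{p+1}P$. The last two bounds hold because every block of $x\in X^K$ has norm at most $\delta^{-1/2}$ and enters at most $p+1$ of the $P_i$.
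\end{proof}

For $x\in X^K$, we measure stationarity block by block:
\[
\gap(x):=\max_{1\leq l\leq K}\ \max_{z\in X}\ \ip{\nabla_lP(x)}{x_l-z}.
\]
The next lemma shows that a point with a small gap is correlated with every hidden vector.

\begin{lemma}\label{lem:chain}
On $\mathcal E$, if $x\in X^K$ and $\gap(x)\leq\beta$, then $\ip{u_l}{x_l}\geq1/2$ for all $l$.
\end{lemma}
\begin{proof}
Write $y_l=\ip{u_l}{x_l}$, $\mu_l=\mu(x_l)$ and $\bar\mu=\max_l\mu_l$. Then $-\delta\mu_l\leq y_l\leq\sigma_l$, and so $|y_l|\leq2$. For $z\in X$,
\begin{equation}\label{eq:partial}
\ip{\nabla_lP(x)}{z}=-\Phi_l\ip{u_l}{z}+\beta\mu_l^p\,\mu(z)-\mathcal N_l(z),
\end{equation}
where
\[
\Phi_l=1_{\{l\leq p\}}+\sum_{i>p:\ l\in W_i}\ \prod_{l'\in W_i\setminus\{l\}}y_{l'}
\]
and $\mathcal N_l$ collects the Gaussian terms. We have $|\Phi_l|\leq(p+2)2^p$, and Lemma~\ref{lem:event} gives
\[
|\mathcal N_l(z)|\leq(p+1)\,\nu\,(1+\bar\mu)^p(1+\mu(z)).
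\]

We first show that $\bar\mu\leq B$. We may assume $\bar\mu\geq1$. Take a block with $\mu_l=\bar\mu$, and take $z=0$ in the definition of the gap. By \eqref{eq:partial} and \eqref{eq:delta},
\[
1\geq\ip{\nabla_lP(x)}{x_l}\geq\beta\bar\mu^{p+1}-(p+2)2^{p+1}-(p+1)\nu(2\bar\mu)^{p+1}\geq\frac\beta2\bar\mu^{p+1}-(p+2)2^{p+1}.
\]
Hence $\bar\mu\leq\bar\mu^{p+1}\leq B$. In particular, $y_l\geq-\delta B$ for all $l$, so each product in $\Phi_l$ is at least $-\delta B2^{p-1}$.

Suppose now that $l$ is the first block with $y_l<1/2$. If $l\leq p$, then $\Phi_l$ contains the term $1$. If $l>p$, it contains the term $y_{l-p}\cdots y_{l-1}\geq2^{-p}$. In both cases \eqref{eq:delta} gives $\Phi_l\geq2^{-p}-\beta\geq2^{-p-1}$. Take $z=\kappa\one_{J_l}\in X$. Then $\mu(z)=\sigma_l\leq2\leq B$ and $\ip{u_l}{z}=(1-\delta)\sigma_l\geq3/4$. Further, $\mu_l^p(\mu_l-\sigma_l)\geq-2^{p+1}$, and $|\mathcal N_l(x_l)|+|\mathcal N_l(z)|\leq\beta$ by \eqref{eq:delta}. Therefore
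\[
\gap(x)\geq\Phi_l\bigl(\ip{u_l}{z}-y_l\bigr)+\beta\mu_l^p(\mu_l-\sigma_l)-\beta\geq2^{-p-3}-2^{p+1}\beta-\beta>\beta,
\]
a contradiction.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{Information revealed by the queries}
We now show that, with high probability, $k$ queries do not locate $u_K$ when $p(k+1)<K$. Put $\xi_l=\sqrt m\,u_l$ and $\Theta=\delta m/5$. The entries of $\xi_l$ are independent copies of $(b-\delta)/\sqrt\delta$, where $b$ is Bernoulli with mean $\delta$. We begin with one such vector.

\begin{lemma}\label{lem:channel}
Let $\xi$ be distributed as $\xi_l$. Suppose that a fixed finite number of observations are made in sequence, each of one of the following types:
\begin{enumerate}
\item[(a)] $\xi\otimes U+\Gamma$, where the tensor or scalar $U$ is determined by the earlier observations, and $\Gamma$ is a new independent standard Gaussian tensor;
\item[(b)] an observation whose conditional law, given $\xi$ and the earlier observations, does not depend on $\xi$.
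\end{enumerate}
Assume that the sum of $\norm{U}_2^2$ over the observations of type (a) never exceeds $s_0:=\delta/320$. If $V$ is a subspace of dimension at most $d$ determined by the observations, then
\[
\Prob\bigl(\norm{\Pi_V\xi}^2>\Theta\bigr)\leq2\cdot5^d\,e^{-\delta^2m/40}.
\]
\end{lemma}
\begin{proof}
By appending one observation of type (a), we may assume that the sum always equals $s_0$. Contract each observation of type (a) with its $U$. This gives the vector $\norm{U}_2^2\,\xi+\norm{U}_2\,g$, where $g$ is standard Gaussian given $\xi$ and the past. Let $Y$ be the sum of these vectors. As a function of $\xi$, the likelihood of all observations is proportional to $\exp(\ip{Y}{\xi}-s_0\norm{\xi}^2/2)$. Thus the entries of $\xi$ remain independent under the posterior law.

Given $\xi$, we have $Y\sim\mathcal N(s_0\xi,s_0I)$. Indeed, for $v\in\R^m$, the running product of the factors $\exp(\mathrm i\norm{U}_2\ip{v}{g}+\norm{U}_2^2\norm{v}^2/2)$ is a bounded martingale with mean one, and this identifies the characteristic function of $Y-s_0\xi$. Hence the posterior mean $\hat\xi$ has independent, identically distributed entries $\hat\xi(j)=\E[\xi(j)\,|\,Y(j)]$.

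Fix $j$. Let $\ell$ be the likelihood ratio of $Y(j)$ under $b=1$ against $b=0$, and let $\E_0$ denote expectation under $b=0$. The two values of $\xi(j)$ differ by $\delta^{-1/2}$, so $\E_0(\ell-1)^2=e^{s_0/\delta}-1$. By Bayes' formula, $\hat\xi(j)=\sqrt\delta(1-\delta)(\ell-1)/(1-\delta+\delta\ell)$. Therefore
\[
\E\,\hat\xi(j)^2=\delta(1-\delta)^2\,\E_0\frac{(\ell-1)^2}{1-\delta+\delta\ell}\leq\delta\bigl(e^{s_0/\delta}-1\bigr)\leq2s_0 .
\]
Since $\delta\hat\xi(j)^2\in[0,1]$ and $e^a\leq1+2a$ on $[0,1]$, we get $\E\exp(\delta\norm{\hat\xi}^2)\leq e^{4\delta s_0m}=e^{\delta^2m/80}$. By Markov's inequality,
\[
\Prob\bigl(\norm{\hat\xi}>\sqrt\Theta/2\bigr)\leq e^{-\delta^2m/20+\delta^2m/80}\leq e^{-\delta^2m/40}.
\]
Given the observations, $V$ is fixed, and $\xi-\hat\xi$ has independent centered entries in intervals of length $\delta^{-1/2}$. By (F1) and (F4),
\[
\Prob\bigl(\norm{\Pi_V(\xi-\hat\xi)}>\sqrt\Theta/2\bigr)\leq5^de^{-\delta\Theta/8}=5^de^{-\delta^2m/40}.
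\]
The triangle inequality completes the proof.
\end{proof}

\begin{lemma}\label{lem:hide}
There is $K_0$, depending only on $p$, such that the following holds for $K\geq K_0$. If a $p$-th order method makes $k$ queries to the random polynomial $P$, and $p(k+1)<K$, then
\[
\Prob\bigl(x^{k+1}\in X^K\ \text{and}\ \ip{u_K}{x^{k+1}_K}\geq1/2\bigr)\leq1/8 .
\]
\end{lemma}
\begin{proof}
\emph{Step 1: a stronger oracle.} For each block $l$, apply the Gram--Schmidt process to $x^1_l,\dots,x^{k+1}_l$ as these points are chosen. In case of linear dependence, add a new direction by a fixed rule. This gives orthonormal vectors $e_l^1,\dots,e_l^{k+1}$ with
\[
x^t_l\in V_l^t:=\operatorname{span}\{e^1_l,\dots,e^t_l\}.
\]
Give the method $u_1,\dots,u_p$ at the start. In round $t\leq k$, after it has chosen $x^t$, give it
\begin{itemize}
\item all $u_i$ and $A_i$ with $i\leq p(t+1)$;
\item for all $i>p(t+1)$ and $l\in W_i$, the contraction of $A_i$ with $e^t_l$ in the slot of block $l$.
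\end{itemize}
A derivative of order at most $p$ of a $(p+1)$-linear form leaves, in each of its terms, at least one slot evaluated at the query point. Hence these data determine the answer to the query $x^t$. When $x^t$ is chosen, the vectors $u_l$ with $l>pt$ have not been given.

\emph{Step 2: independent noise.} Let $\alpha^t_l=\ip{e^t_l}{\xi_l}$. We claim that the oracle of Step 1 can be simulated from the vectors $u_i$ that it gives and from the observations
\begin{equation}\label{eq:fresh}
Z^t_{i,l}=\lambda\,\alpha_l^t\bigotimes_{l'\in W_i\setminus\{l\}}u_{l'}+\Gamma^t_{i,l},\qquad i>p(t+1),\quad l\in W_i,
\end{equation}
where the $\Gamma^t_{i,l}$ are independent standard Gaussian tensors.

To see this, issue the contractions one at a time. At a given moment, let $V_{l'}$ be the span of the directions already used in slot $l'$ of $A_i$. The known contractions are equivalent to the component of $\lambda\sqrt mA_i$ orthogonal to $\mathcal H_i=\bigotimes_{l'\in W_i}V_{l'}^\perp$. Given all the $u_l$ and the past, the components $\Pi_{\mathcal H_i}G_i$ of the tensors not yet given are independent standard Gaussians on the spaces $\mathcal H_i$. This follows by induction, because each new subspace is determined by the past and orthogonal components of a standard Gaussian are independent.

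The contraction with $e_l^t$ adds the component of $\lambda\sqrt mA_i$ in the subspace $e^t_l\otimes\bigotimes_{l'\neq l}V_{l'}^\perp$ of $\mathcal H_i$. It has the same conditional law as the projection of $e_l^t\otimes Z^t_{i,l}$ onto that subspace. When $A_i$ is to be given entirely, all $u_l$ with $l\in W_i$ are given as well, so its remaining component can be sampled using the seed. This proves the claim. From now on, the method receives \eqref{eq:fresh} in place of the data about the $A_i$. The joint law of the $u_l$ and the $x^t$ is unchanged.

\emph{Step 3: truncation.} For $l>p$, let $t_l$ be the largest $t\leq k+1$ with $pt<l$, and define
\[
\mathcal B_l=\Bigl\{\sum_{t\leq t_l}(\alpha^t_l)^2>\Theta\Bigr\}=\bigl\{\norm{\Pi_{V_l^{t_l}}\xi_l}^2>\Theta\bigr\}.
\]
We have $t_K=k+1$. If $\mathcal B_K$ does not occur and $x^{k+1}\in X^K$, then
\[
\ip{u_K}{x_K^{k+1}}\leq\sqrt{\Theta/m}\;\delta^{-1/2}=5^{-1/2}<1/2.
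\]
So it suffices to bound $\Prob(\bigcup_l\mathcal B_l)$. In the \emph{truncated game}, we replace $\alpha^t_l$ in \eqref{eq:fresh} by
\[
\bar\alpha^t_l=\alpha_l^t\cdot1\Bigl\{\sum_{t'\leq t}(\alpha_l^{t'})^2\leq\Theta\Bigr\},\qquad\text{so that}\qquad\sum_t(\bar\alpha^t_l)^2\leq\Theta .
\]
The observation $Z^t_{i,l}$ is issued only when $l>pt$, that is, for $t\leq t_l$. Run both games with the same randomness. If no $\mathcal B_l$ occurs in the truncated game, then nothing is truncated and the two games coincide. Hence we may bound $\Prob(\bigcup_l\mathcal B_l)$ in the truncated game.

\emph{Step 4: one block.} Fix $l>p$, and stop the truncated game once $x^{t_l}$ is chosen. Until then, $u_l$ has not been given. Condition on the seed and on all $u_{l'}$ with $l'\neq l$, and assume $\norm{u_{l'}}^2\leq2$ for these $l'$. The law of $\xi_l$ is unaffected. For $l'\neq l$, the coefficient $\bar\alpha^t_{l'}$ is now a function of the earlier observations. The coefficients $\bar\alpha^t_l$ still depend on $\xi_l$, and we remove this dependence in two moves.

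First, in the observations $Z^t_{i,l}$, round $\bar\alpha_l^t$ toward zero to a multiple of $K^{-2}$. For every $\xi_l$ and every history, the squared changes of the conditional means sum to at most $k(p+1)\lambda^22^pK^{-4}\leq K^{-3}$. By (F5), the probability of $\mathcal B_l$ changes by at most $K^{-3/2}$.

Second, for large $K$ each rounded coefficient takes at most $2K^2\sqrt\Theta+1\leq3K^3$ values. For each fixed sequence $a=(a_t)_{t<t_l}$ of such values, let $\mathbb Q_a$ be the law of the game that uses $a_t$ as the coefficient in $Z^t_{i,l}$. Consider the set of pairs ($\xi_l$, observations) whose rounded coefficients equal $a$. On this set, the rounded game and $\mathbb Q_a$ have the same density. These sets form a partition, so the probability of $\mathcal B_l$ in the rounded game is at most $\sum_a\mathbb Q_a(\mathcal B_l)$.

Under $\mathbb Q_a$, the only observations whose conditional law depends on $\xi_l$ are the $Z^t_{i,l'}$ with $l\in W_i$ and $l'\neq l$. Up to the order of the slots, they are of type (a) in Lemma~\ref{lem:channel}, with
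\[
U=\frac{\lambda\,\bar\alpha^t_{l'}}{\sqrt m}\bigotimes_{l''\in W_i\setminus\{l,l'\}}u_{l''}.
\]
There are at most $p(p+1)$ such pairs $(i,l')$. Summing over them and over $t$,
\[
\sum\norm{U}_2^2\leq p(p+1)\,2^{p-1}\lambda^2\,\Theta/m\leq\delta/640\leq s_0 .
\]
Lemma~\ref{lem:channel} and the choice of $m$ give $\mathbb Q_a(\mathcal B_l)\leq2\cdot5^KK^{-5K}$. There are at most $(3K^3)^K$ sequences $a$. Hence, for large $K$, the conditional probability of $\mathcal B_l$ in the truncated game is at most $K^{-3/2}+2(15/K^2)^K\leq2K^{-3/2}$.

Finally, we sum over $l$ and add the probability that $\norm{u_{l'}}^2>2$ for some $l'$. This gives $\Prob(\bigcup_l\mathcal B_l)\leq2K^{-1/2}+6Ke^{-\delta^2m/32}$, which is at most $1/8$ for large $K$.
\end{proof}

We enlarge $K_0$ so that $\Prob(\mathcal E)\geq1/2$ for $K\geq K_0$.

\begin{lemma}\label{lem:hard}
Let $K\geq K_0$ and $p(k+1)<K$. For every $p$-th order method with $k$ queries, there is a realization of $P$ in $\mathcal E$ on which, with probability at least $3/4$, the method does not return a point $x\in X^K$ with $\gap(x)\leq\beta$.
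\end{lemma}
\begin{proof}
By Lemmas~\ref{lem:chain} and~\ref{lem:hide}, the probability that $\mathcal E$ holds and the method returns such a point is at most $1/8$. Given $\mathcal E$, it is therefore at most $1/4$. The claim follows by averaging over $P$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{The lower bound for polynomials}
It remains to rescale. Put $\gamma:=\beta\sqrt\delta/4$.

\begin{theorem}\label{th:box}
For every $p\geq1$, there are constants $c,C>0$ with the following property. Let $L,\Delta,\varepsilon>0$ satisfy $N\geq C$. Then there are $n\leq CN^2\ln N$ and $b>0$ such that, with $h$ the indicator function of $[0,b]^n$ and $x^0=0$, the following holds. For every $p$-th order method with at most
\[
cN=c\,L^{1/p}\Delta\,\varepsilon^{-\frac{p+1}{p}}
\]
queries, there is a polynomial $F$ of degree at most $p+1$ that satisfies Assumption~\ref{ass:1} and on which the returned point $x$ has $S_f(x)>\varepsilon$ with probability at least $3/4$.
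\end{theorem}
\begin{proof}
Let $a=\varepsilon/\gamma$, $r=(C_0a/L)^{1/p}$ and $K=\lfloor\Delta/(C_0ar)\rfloor$. Then $K=\lfloor c'N\rfloor$ for some $c'>0$ depending only on $p$. For suitable $c$ and $C$, we have $K\geq K_0$, and $k\leq cN$ implies $p(k+1)<K$. Put
\[
n=Km,\qquad b=r\kappa,\qquad F(x)=ar\,P(x/r).
\]
On $\mathcal E$, Lemma~\ref{lem:bounds} gives $\norm{D^{p+1}F}\leq C_0ar^{-p}=L$ and $f(0)-\inf f\leq C_0arK\leq\Delta$.

Suppose that $S_f(rx)\leq\varepsilon$. Then $x\in X^K$, and $\norm{\nabla P(x)+v}\leq\gamma$ for some vector $v$ normal to $X^K$ at $x$. Since $\ip{v_l}{x_l-z}\geq0$ for $z\in X$, we get $\gap(x)\leq\gamma\delta^{-1/2}\leq\beta$. Each query to $F$ is answered by one query to $P$, so Lemma~\ref{lem:hard} proves the theorem.
\end{proof}

\begin{remark}\label{rem:box}
Theorem~\ref{th:box} and Proposition~\ref{prop:upper} show that the dimension-free complexity is of exact order $N$. All derivatives of $F$ of order greater than $p+1$ vanish, so no bound on them can help. Thus the projected gradient method is optimal on quadratics, cubic regularization on cubics, and the third-order method on quartics. Since $D^{p+1}F[v]=D^pF(v)-D^pF(0)$, the lower bound also covers directional derivatives of order $p+1$. For $p=1$, these are the Hessian--vector products used by Lanczos and Newton-CG methods.
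\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Nonnegativity constraints and $\ell_1$ regularization}\label{sec:5}
The box in Theorem~\ref{th:box} shrinks with $\varepsilon$. In this section we show that the same lower bound holds for two standard choices of $h$ whose form does not depend on $\varepsilon$.

\begin{theorem}\label{th:fixed}
For all integers $q\geq p\geq1$, there are constants $c,C>0$ with the following property. Let $L,\Delta,\varepsilon>0$ satisfy $N\geq C$ and $\varepsilon\leq cL$. Then there are $n\leq CN^2\ln N$ and $x^0\in\R^n$ such that the following holds for each of the two choices
\begin{enumerate}
\item[(i)] $h$ is the indicator function of $\R^n_+$;
\item[(ii)] $h=w\norm{\cdot}_1$, with any $w\geq L$.
\end{enumerate}
For every $p$-th order method with at most $cN$ queries, there is $F\in C^\infty(\R^n)$ such that Assumption~\ref{ass:1} holds, $DF,\dots,D^qF$ are all $L$-Lipschitz on $\R^n$, $f$ has bounded level sets, and the returned point $x$ has $S_f(x)>\varepsilon$ with probability at least $3/4$.

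In case (i) with $p=1$, the function $F$ can be taken quadratic, and the condition $\varepsilon\leq cL$ is not needed.
\end{theorem}
\begin{proof}
We cut off $P$ far from the box, and replace the upper bounds by slack variables and a quadratic penalty. We assume that $\mathcal E$ holds. The constants $C_1,C_2,C_3\geq1$ below depend only on $p$ and $q$.

\emph{Step 1: the auxiliary function.} Fix a smooth $\chi:\R\to[0,1]$ with $\chi=1$ on $(-\infty,1]$ and $\chi=0$ on $[4,\infty)$. For $R\geq2\delta^{-1/2}$, let
\[
\rho_R(z)=\chi(\norm{z}^2/R^2)\,z,\qquad Q(x)=P(\rho_R(x_1),\dots,\rho_R(x_K)).
\]
Then $Q=P$ near $X^K$. We have $\rho_R(z)=R\rho_1(z/R)$, and $\rho_1$ and its derivatives are bounded independently of $m$. By homogeneity, the $j$-th derivative of each composed term $P_i$ is $\mathcal O(R^{p+1-j})$ for $1\leq j\leq q+1$. Write $\norm{x}_{\max}=\max_l\norm{x_l}$. By \eqref{eq:local}, and because each block enters at most $p+1$ terms, there is $C_1$ such that
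\begin{equation}\label{eq:Q}
\begin{split}
&\norm{D^jQ}\leq C_1R^{p+1-j}\quad(2\leq j\leq q+1),\qquad \norm{\nabla Q}_{\max}\leq G:=C_1R^p,\\
&\norm{\nabla Q(x)-\nabla Q(x')}_{\max}\leq H\norm{x-x'}_{\max},\qquad H:=C_1R^{p-1}.
\end{split}
\end{equation}
Let $\Lambda=H(2+(1+C_0)/\gamma)$ and $\omega\in[G+4,+\infty]$. For $x,v\in\R^{Km}$, define
\[
\varphi(x,v)=Q(x)+\frac\Lambda2\norm{e}^2+\omega\bigl(\norm{x_-}_1+\norm{v_-}_1\bigr),\qquad e:=x+v-\kappa\one .
\]
The value $\omega=+\infty$ stands for the constraints $x,v\geq0$. We denote by $\bar x$ the projection of $x$ onto $X^K$.

\emph{Step 2: the initial gap.} We have $\varphi(0,\kappa\one)=0$. Coordinatewise, $|x-\bar x|\leq|e|+x_-+v_-$. So we can write $x-\bar x=d'+d''$ with $|d'|\leq|e|$ and $|d''|\leq x_-+v_-$. By \eqref{eq:Q} and Lemma~\ref{lem:bounds},
\[
Q(x)\geq Q(\bar x+d')-G\norm{d''}_1\geq-C_0K-C_0\sqrt K\norm{e}-\frac H2\norm{e}^2-G\norm{d''}_1 .
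\]
Since $\Lambda\geq H+1$ and $\omega\geq G+1$, it follows that
\[
\varphi(x,v)\geq-C_0K-C_0\sqrt K\norm{e}+\frac12\norm{e}^2+\norm{x_-}_1+\norm{v_-}_1\geq-C_2K .
\]
On a level set of $\varphi$, the vectors $e$, $x_-$ and $v_-$ are therefore bounded, and so are $x$ and $v$.

\emph{Step 3: $S_\varphi(x,v)\leq\gamma$ implies $\gap(\bar x)\leq\beta$.} There are multipliers $\pi,\pi'$ with entries between $0$ and $\omega$ such that
\[
\zeta:=\nabla Q(x)+\Lambda e-\pi\qquad\text{and}\qquad\zeta':=\Lambda e-\pi'
\]
have norm at most $\gamma\leq1$. Here $\pi(j)=0$ if $x(j)>0$, and $\pi(j)=\omega$ if $x(j)<0$. The same holds for $\pi'$ and $v$. Subtracting,
\begin{equation}\label{eq:mult}
\nabla Q(x)=\zeta-\zeta'+\pi-\pi' .
\end{equation}
We check that $x,v\geq0$ also when $\omega$ is finite. If $v(j)<0$, then $\pi'(j)=\omega$, so $e(j)>0$. Hence $x(j)>0$ and $\pi(j)=0$, and \eqref{eq:mult} gives $\omega\leq G+2$, which is false. If $x(j)<0$, then $\pi(j)=\omega$, and \eqref{eq:mult} gives $\pi'(j)\geq2$. Hence $v(j)\leq0$ and $e(j)<0$, whereas $\Lambda e(j)=\pi'(j)+\zeta'(j)\geq1$. This is again a contradiction.

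Let $d=x-\bar x\geq0$. Wherever $d(j)>0$, we have $\pi(j)=0$ and $\Lambda d(j)\leq\Lambda e(j)=\zeta(j)-\nabla Q(x)(j)$. Thus
\[
\Lambda\norm{d}_{\max}\leq1+\norm{\nabla Q(x)}_{\max}\leq1+C_0+H\norm{d}_{\max}.
\]
By the choice of $\Lambda$, this gives $\norm{\nabla Q(x)-\nabla P(\bar x)}_{\max}\leq H\norm{d}_{\max}\leq\gamma$. Using \eqref{eq:mult}, we obtain for every block $l$ and every $z\in X$
\[
\ip{\nabla_lP(\bar x)}{\bar x_l-z}\leq3\gamma\delta^{-1/2}+\ip{\pi_l}{\bar x_l-z}+\ip{\pi'_l}{\kappa\one-\bar x_l}.
\]
The middle term is nonpositive, because $\pi(j)>0$ forces $\bar x(j)=0$. A coordinate contributes to the last term only if $v(j)=0$ and $x(j)<\kappa$. In that case $e(j)<0$, so $\pi'(j)\leq|\zeta'(j)|$. The last term is therefore at most $\gamma\delta^{-1/2}$, and $\gap(\bar x)\leq4\gamma\delta^{-1/2}=\beta$.

\emph{Step 4: scaling.} Let $C_3=C_1(3+(1+C_0)/\gamma)+4$, and put
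\[
a=\varepsilon/\gamma,\qquad r=(C_3a/L)^{1/p},\qquad R=1/r,\qquad K=\lfloor\Delta/(C_2ar)\rfloor .
\]
As before, $K=\lfloor c'N\rfloor$. For suitable $c$ and $C$, we have $R\geq2\delta^{-1/2}$ and $K\geq K_0$, and $k\leq cN$ implies $p(k+1)<K$. In case (i), take $\omega=+\infty$. In case (ii), take $\omega=2w/a\geq2C_3R^p\geq G+4$. Let $n=2Km$, $x^0=(0,r\kappa\one)$ and
\[
f(x,v)=ar\,\varphi(x/r,v/r).
\]
Then $f=F+h$, where $F$ is the rescaled smooth part of $\varphi$. In case (ii), $F$ also contains the linear term $-w\ip{\one}{x+v}$, since $2t_-=|t|-t$.

By \eqref{eq:Q} and the choice of $\Lambda$, we have $\norm{D^jF}\leq C_3ar^{-p}=L$ for $2\leq j\leq q+1$. By Step 2, $f(x^0)-\inf f\leq\Delta$, and the level sets are bounded. By the chain rule, each query to $F$ is answered by one query to $P$. By Step 3, an $\varepsilon$-stationary point of $f$ yields, after rescaling and projection, a point of $X^K$ with gap at most $\beta$. Lemma~\ref{lem:hard} now proves the first claim.

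Finally, consider case (i) with $p=1$, and take $Q=P$. The bounds in \eqref{eq:Q} on the derivatives of order at least two hold with a constant $H$, and those of order at least three vanish. The bound $G$ is not needed, because $x_-=v_-=0$ on the domain. So the same proof applies with no condition on $R$, and $F$ is quadratic.
\end{proof}

\begin{remark}
For an arbitrary fixed weight $w>0$ and arbitrary fixed Lipschitz constants $L_1,\dots,L_q>0$ of $DF,\dots,D^qF$, we can apply Theorem~\ref{th:fixed} with $L=\min\{w,L_1,\dots,L_q\}$. Together with Proposition~\ref{prop:upper}, this shows that the dimension-free complexity is of exact order $\varepsilon^{-(p+1)/p}$ as $\varepsilon\to0$. For $p=1$ and $q\geq3$, the exponent is thus $2$ with nonnegativity constraints or an $\ell_1$ term, and $5/3$ without them \cite{CDHS17,Zha26}.
\end{remark}

\begin{remark}
For $p=1$, the lower bounds also hold for the proximal gradient residual $L\norm{x-x^+}$, where $x^+=\operatorname{prox}_{h/L}(x-\nabla F(x)/L)$. Indeed, $x^+$ costs one more query and satisfies $S_f(x^+)\leq2L\norm{x-x^+}$. By Remark~\ref{rem:box}, the scaled optimality measures of \cite{OW21,XW24} therefore cannot be replaced by this residual, or by $S_f$, in any dimension-free bound of order $\varepsilon^{-7/4}$ on gradients and Hessian--vector products. Since our dimension is polynomial in $N$, factors polylogarithmic in $n$ do not change this conclusion.
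\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}\label{sec:6}
We have shown that, in high dimension, the rate $\mathcal O(k^{-p/(p+1)})$ of Taylor approximation methods is optimal among all randomized $p$-th order methods already for polynomials of degree $p+1$ on a box. It remains optimal under nonnegativity constraints and under $\ell_1$ regularization when any fixed number of derivatives are Lipschitz. A simple convex term is free when the order of the method equals the order of smoothness, but it removes the acceleration that extra smoothness gives to first-order methods.

These are worst-case statements, and the hard function depends on $\varepsilon$. They do not conflict with the faster asymptotic rates that the Kurdyka--{\L}ojasiewicz property gives for a fixed problem \cite{Nab25}. Some growth of the dimension is unavoidable, because $n+1$ queries determine a polynomial of degree $p+1$. The smallest dimension for which Theorem~\ref{th:box} holds thus lies between the orders $N$ and $N^2\log N$, and we leave it open. It would also be useful to characterize the nonsmooth functions $h$ for which acceleration remains possible.

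%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
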